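# How Large Can the Gain of a Robust Feedback Be? A Sharp $n^{3/2}$ Threshold for Single-Input Systems with Wong–Zakai Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback policies designed for a Brownian model are known to remain near optimal under near-Brownian noise, within a class of policies with a fixed Lipschitz constant. We ask how fast this constant may grow as the noise approaches Brownian motion. We consider systems with bounded Lipschitz drift and a uniformly elliptic $C_b^3$ diffusion coefficient, driven by the piecewise linear (Wong–Zakai) approximation with step $1/n$. Costs converge uniformly over $M_n$-Lipschitz policies, for every single-input system, if and only if $M_n=o(n^{3/2})$. The same threshold holds for stationary policies in planar systems. For systems with $m$ inputs, $M_n=o(n^{1+1/(2m)})$ is sufficient. When $M_n/n^{3/2}\to\infty$, policies that are asymptotically optimal for the Brownian model can be asymptotically the worst possible for the true one. Finally, for $dX=U\,dt+d\xi$ in dimension at least two, with $|U|\le1$ and any noise with $C^1$ paths, memoryless policies with unrestricted Lipschitz constant perform as well as controls with perfect memory. As a result, under Karhunen–Loève noise even the optimal value over all Lipschitz policies can fail to converge to the Brownian value.

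## 1 Introduction

A controller is usually computed for a model driven by Brownian motion and then run on a system whose noise has finite bandwidth. Pradhan, Selk and Yüksel [1] justified this practice using rough paths. If the noise converges to Brownian motion in the rough topology, then a near optimal $M$-Lipschitz policy of the Brownian model is eventually near optimal for the true system among all $M$-Lipschitz policies. They regard the Lipschitz restriction as the price of robustness.

In [1] the constant $M$, which is the gain of the feedback, is fixed before the limit in the noise is taken. Optimal policies are often discontinuous, however, and approximating them requires $M\to\infty$. This raises a question: *if the noise has time resolution $1/n$, up to what gain $M_n$ can the Brownian model be trusted?*

The existing theory does not answer it, for the following reasons.

- **Exponential dependence on the gain.** The Wong–Zakai theorem [2] and the continuity theorem used in [1] have constants that grow at least exponentially in $M$. The closest result we know is due to Ling, Riedel and Scheutzow [3], who smooth a singular drift and the noise simultaneously. Their condition forces the Lipschitz constant of the drift to be $O(\sqrt{\log n})$, and they leave open whether any condition of this kind is necessary [3, Remark 3.13]. Galeati and Ling [4] extend their theorem by the same two-step approximation.

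- **No regularization at small scales.** Brownian noise regularizes every bounded measurable drift [5, 6, 7], and the Euler scheme inherits this property [8, 9]. These arguments use Gaussian smoothing at the scale on which the drift is evaluated. Wong–Zakai noise is a straight line below the length scale $n^{-1/2}$, while the feedback keeps acting continuously.

- **Wide-band limits address another question.** Results such as [10] compare optimal values and transfer a fixed regular policy. They do not assert that the two models agree on the cost of every policy in a growing class.

One might expect the critical gain to be $n^{1/2}$, the inverse length scale of the noise, or $n$, its bandwidth. It is larger than both.

**Contributions.** Items 1 and 2 concern Wong–Zakai noise under Assumptions (A1)–(A4) below.

1. For a system with $m$ inputs, trajectories and costs converge uniformly over all $M_n$-Lipschitz policies if $M_n=o(n^{1+1/(2m)})$. For stationary policies, $m$ may be replaced by $d-1$, and no bound is needed when $d=1$ (Theorem 5.1).
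2. The condition $M_n=o(n^{3/2})$ is necessary and sufficient for the class of single-input systems, and for the class of planar systems under stationary policies (Theorem 5.3 and Corollary 5.4). The counterexample also answers the question of [3].
3. For a fully actuated system in dimension $d\ge2$ with additive $C^1$ noise, memoryless feedback of unrestricted gain can imitate any adapted control (Theorem 5.5). For Karhunen–Loève noise, the limits $M\to\infty$ and $n\to\infty$ of the optimal value therefore need not commute (Corollary 5.6).

The exponent $3/2$ has a geometric explanation. During one step the noise moves along a line at speed about $\sqrt n$. A bounded control can stop the state from crossing a barrier whose direction is within $n^{-1/2}$ of that line. Take barriers in $\sqrt n$ directions, spaced $1/n$ apart and of width $1/M$. They catch most trajectories, yet they cover only a fraction $n^{3/2}/M$ of the plane. When this fraction is small, Brownian motion does not notice them.

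The positive result combines several known ideas. We use the half derivative gained in velocity averaging [11], the dyadic treatment of Lipschitz perturbations from [6, 7], the freezing of coefficients from [12], and a compactness argument as in [8]. The two constructions use sliding modes [13] and the idea of signalling through the state [14].

## 2 Description of the Problem

### 2.1 True Model and Idealized Model

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. Throughout,
$$\delta=n^{-1/2},\qquad t_j=j/n,\qquad V_j=\delta^{-1}(W_{t_{j+1}}-W_{t_j}),$$
and $W^n$ is the linear interpolation of $W$ at the points $t_j$. The action space $\mathbb U$ is a compact metric space. The initial state $x\in\mathbb R^d$ is fixed.

**True model:**
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW^n_t. \tag{1}$$

**Idealized model:**
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\circ dW_t. \tag{2}$$

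We make the following assumptions.

- **(A1)** $\sigma\in C_b^3(\mathbb R^d;\mathbb R^{d\times d})$, and $b$ is Lipschitz on $\mathbb R^d\times\mathbb U$.
- **(A2)** $b$ is bounded.
- **(A3)** $\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
- **(A4)** The running cost $c$ and the terminal cost $H$ are bounded and continuous.

We say that the system has **$m$ inputs**, where $m\geq1$, if
$$b(z,\zeta)=b_0(z)+g(z)\beta(z,\zeta), \tag{3}$$
with $b_0:\mathbb R^d\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^{d\times m}$ bounded and Lipschitz, and $\beta$ bounded and continuous. Every system has this form with $m=d$. In particular, every scalar system is single-input.

### 2.2 Policies and Cost Criteria

Let $\mathfrak U(M)$ be the set of Borel maps $h:[0,\infty)\times\mathbb R^d\to\mathbb U$ that are $M$-Lipschitz in the state. No regularity in time is required. Let $\mathfrak U_{\mathsf s}(M)$ be the subset of stationary, that is time-independent, policies.

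We write $X^{n,h}$ and $X^h$ for the solutions of (1) and (2) with $U_t=h(t,X_t)$. The cost is either
$$\mathbb E\Big[\int_0^T c(X_t,U_t)\,dt+H(X_T)\Big]\qquad\text{or}\qquad \mathbb E\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt,\quad\alpha>0 .$$
It is denoted by $\mathcal J^n(h)$ in the true model and by $\mathcal J(h)$ in the idealized model. The infimum of the idealized cost over all non-anticipative controls is $\mathcal J^*$.

### 2.3 Problem Statement

We want to know for which classes of policies $\mathfrak U_n$
$$\varepsilon_n:=\sup_{h\in\mathfrak U_n}|\mathcal J^n(h)-\mathcal J(h)|\longrightarrow0. \tag{4}$$
We will use two growth conditions, each with an associated integer $r$. We may assume $M_n\ge1$.

- **(G1)** $\mathfrak U_n=\mathfrak U(M_n)$ and $M_n=o(n^{1+1/(2r)})$, where $r=m$.
- **(G2)** $\mathfrak U_n=\mathfrak U_{\mathsf s}(M_n)$ and $M_n=o(n^{1+1/(2r)})$, where $r=d-1$. If $d=1$, the $M_n$ are arbitrary.

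## 3 Supporting Results

Assumptions (A1)–(A3) hold throughout Sections 3 and 4, and times lie in $[0,T]$. Constants $C$ may depend on $T$ and on the coefficients. They never depend on $n$ or on the policy.

### 3.1 Background

We use three classical facts.

- **(B1)** [5] If $a$ is bounded and Borel, then $dY=a(t,Y)\,dt+\sigma(Y)\,dW$ has a strong solution, and pathwise uniqueness holds.
- **(B2)** [15, Chapter 2] If $Y$ is an Itô process with bounded drift and bounded, uniformly nondegenerate diffusion coefficient, then $\mathbb E\int_0^T|f(t,Y_t)|\,dt\le C\|f\|_{L^{d+1}}$.
- **(B3)** [16, Theorem 2.2] If $Z^n$ are càdlàg and adapted, and $(Z^n,W)$ converges in law to $(\bar Z,\bar W)$ in the Skorokhod topology, then $(Z^n,W,\int Z^n_-\,dW)$ converges in law to $(\bar Z,\bar W,\int\bar Z_-\,d\bar W)$.

Fix a real Schwartz function $\psi$ whose Fourier transform is compactly supported and equals $1$ near the origin. For $k>0$, let $P_k$ be convolution in the space variable with $k^d\psi(k\,\cdot)$, and put $Q_k=P_{2k}-P_k$. The operators $P_k$ are uniformly bounded for the supremum norm and for the Lipschitz seminorm. Moreover,
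$$\|f-P_kf\|_\infty\le \frac{C\operatorname{Lip}(f)}{k},\qquad Q_kf=\Delta\Phi_k\ \text{ with }\ \|\nabla^i\Phi_k\|_\infty\le C_i\,k^{i-2}\|f\|_\infty\quad(i\ge0). \tag{5}$$
The second statement holds because the symbol of $Q_1$ vanishes near the origin.

### 3.2 Expansion of the True Model

Let $\Gamma(z,v)=(D\sigma(z)[\sigma(z)v])\,v$. Then $b_\sigma(z)=\frac12\mathbb E\,\Gamma(z,V_0)$ is the Itô–Stratonovich correction. Write $\underline s=\lfloor ns\rfloor/n$.

**Lemma 3.1.** *Let $X=X^{n,h}$.*

*(a) We have*
$$X_t=x+\int_0^t\big(b(X_s,U_s)+b_\sigma(X_{\underline s})\big)ds+\int_0^t\sigma(X_{\underline s})\,dW_s+e^n_t,\qquad \mathbb E\sup_{t\le T}|e^n_t|^4\le C/n .$$

*(b) $\mathbb E|X_t-X_s|^4\le C|t-s|^2$ and $\mathbb E\sup_{t\le T}|X_t-x|^4\le C$.*

*(c) If $s$ is a grid point and $t-s\ge1/n$, then $\mathbb E|X_t-X_s-\sigma(X_s)(W^n_t-W^n_s)|\le C(t-s)$.*

*Proof.* Let $t=t_j+u/n$ with $0\le u\le1$. Boundedness of the coefficients gives $|X_t-X_{t_j}|\le Cu\delta(1+|V_j|)$. Hence
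$$X_t-X_{t_j}=u\delta\sigma(X_{t_j})V_j+O\big(\delta^2(1+|V_j|)^2\big).$$
Taylor's formula for $\sigma$ now yields
$$\int_{t_j}^t\sigma(X)\,dW^n=u\delta\,\sigma(X_{t_j})V_j+\tfrac12u^2\delta^2\,\Gamma(X_{t_j},V_j)+O\big(\delta^3(1+|V_j|)^3\big). \tag{6}$$
Here $X_{t_j}$ is $\mathcal F_{t_j}$-measurable and $V_j$ is independent of $\mathcal F_{t_j}$.

At grid points, $e^n$ is the sum of the martingale $\sum_j\delta^2(\frac12\Gamma(X_{t_j},V_j)-b_\sigma(X_{t_j}))$ and of the remainders in (6). The maxima of both are $O(\delta)$ in $L^4$. The oscillation of $e^n$ on each of the $O(n)$ steps has fourth moment $O(\delta^4)$. This proves (a).

Part (b) follows from (6), Burkholder's inequality, and the bound $|\dot X|\le C\delta^{-1}(1+|V_j|)$ on step $j$.

By (6), the quantity in (c) equals $\sum_j u_j\delta(\sigma(X_{t_j})-\sigma(X_s))V_j$, with deterministic $u_j\in[0,1]$, up to terms of total $L^1$ norm $O(t-s)$. The sum is a martingale, and its $L^2$ norm is $O(t-s)$ by (b). ∎

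For $X^h$, parts (b) and (c) are standard, with $W$ in place of $W^n$ and for all $s\le t$.

## 4 Averaging Along the Wong–Zakai Noise

We show that rapid spatial oscillations of a function contribute little to its integral along the controlled trajectory.

### 4.1 Frequencies below $n^{2/3}$

**Lemma 4.1.** *Let $f$ be Borel with $|f|\le1$. Suppose that $X=X^{n,h}$ and $1\le k\le n^{2/3}$, or that $X=X^h$ and $k\ge1$. Then*
$$\mathbb E\Big|\int_0^tQ_kf(u,X_u)\,du\Big|\le Ck^{-1/4}.$$

*Proof.* Consider $X^{n,h}$ and put $\rho=k^{-3/2}\ge1/n$. For $u\ge2\rho$, let $s$ be the last grid point not exceeding $u-\rho$, so that $\rho\le u-s\le2\rho$.

By Lemma 3.1(c) and (5), replacing $X_u$ by $X_s+\sigma(X_s)(W^n_u-W^n_s)$ changes $Q_kf(u,X_u)$ by $O(k\rho)$ in $L^1$. Given $\mathcal F_s$, the new point is Gaussian with covariance comparable to $\rho I$. Two integrations by parts against its density give
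$$\mathbb E\big|\mathbb E[Q_kf(u,X_u)\mid\mathcal F_s]\big|\le C(k\rho+k^{-2}\rho^{-1})\le Ck^{-1/2}.$$
If $u'\le u-2\rho$, then $X_{u'}$ is $\mathcal F_s$-measurable, so $|\mathbb E[Q_kf(u',X_{u'})Q_kf(u,X_u)]|\le Ck^{-1/2}$. The second moment of the integral is therefore at most $C(\rho+k^{-1/2})$.

For $X^h$, use the same argument with $s=u-\rho$. ∎

### 4.2 A Maximal Inequality within One Step

At higher frequencies we use the randomness of two consecutive increments. The first randomizes the position and the second the velocity.

Fix $x_*\in\mathbb R^d$. For $v=(v_-,v_+)\in\mathbb R^{2d}$, let $v(s)=v_-$ for $s<0$ and $v(s)=v_+$ for $s\ge0$. Define the reference curve $y_s=y_s(v)$ on $[-1,1]$ by
$$\dot y_s=\sigma(x_*+\delta y_s)\,v(s)+\delta b_0(x_*),\qquad y_{-1}=0. \tag{7}$$
Let $\mathcal K_A$ be the set of paths $\varphi:[0,1]\to\mathbb R^r$ with $\|\varphi\|_\infty\le A\delta$ and $\operatorname{Lip}(\varphi)\le A\delta$.

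**Lemma 4.2.** *Given $R,A\ge1$, there are $C$ and $n_0$ with the following property. For all $n\ge n_0$, all $x_*$, all $G\in\mathbb R^{d\times r}$ with $|G|\le A$, all $\lambda\ge1$ and all Borel $F$ with $|F|\le1$,*
$$\int_{|v|\le R}\ \sup_{\varphi\in\mathcal K_A}\Big|\int_0^1Q_\lambda F(s,y_s(v)+G\varphi_s)\,ds\Big|\,dv\le C\lambda^{-1/2}(1+\lambda\delta)^{(r+1)/2}.$$
*If $r=0$, so that $\varphi$ is absent, the bound is $C\lambda^{-1/2}$.*

*Proof.* **Step 1: a fixed shift.** For $0\le s<t\le1$, let
$$\Psi_{s,t}(v)=\Big(y_s,\ \frac{y_t-y_s}{t-s}\Big).$$
On $\{|v|\le R+2\}$ the maps $v\mapsto y_u(v)$ are uniformly bounded in $C^3$. Hence $\sigma(x_*+\delta y_u)-\sigma(x_*)$ is $O(\delta)$ in $C^3$. Integrating (7) gives, uniformly in $s$, $t$ and $x_*$,
$$\Psi_{s,t}(v)=\big(\sigma(x_*)(v_-+sv_+),\ \sigma(x_*)v_+\big)+O(\delta)\quad\text{in }C^3 .$$
By (A3), the linear part has a uniformly bounded inverse. So for large $n$, $\Psi_{s,t}$ is a $C^3$ diffeomorphism of the ball onto its image, with uniform bounds.

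Let $\chi\ge0$ be smooth, equal to $1$ on $\{|v|\le R\}$ and supported in $\{|v|\le R+1\}$. The image of $\chi\,dv$ under $\Psi_{s,t}$ has a density $\pi_{s,t}(y,w)$ whose support and $C^2$ norm are uniformly bounded. Write $Q_\lambda F=\Delta\Phi$ as in (5). For every $z\in\mathbb R^d$, two integrations by parts in $w$ give
$$\begin{aligned}&\int Q_\lambda F(s,y_s+z)\,Q_\lambda F(t,y_t+z)\,\chi\,dv\\&\qquad=\frac1{(t-s)^2}\iint Q_\lambda F(s,y+z)\,\Phi\big(t,y+(t-s)w+z\big)\,\Delta_w\pi_{s,t}(y,w)\,dy\,dw .\end{aligned}$$
The left side is therefore at most $C\min\{1,(\lambda|t-s|)^{-2}\}$ in absolute value. By (5), the same holds with $\lambda^{-i}\nabla^iQ_\lambda F$ in place of $Q_\lambda F$.

For an interval $I\subset[0,1]$ and $a\in\mathbb R^r$, put $Z_I(a)=\int_IQ_\lambda F(s,y_s+Ga)\,ds$. Integrating over $s,t\in I$, we obtain
$$\int_{|v|\le R}|\nabla^iZ_I(a)|^2\,dv\le C_i\,\lambda^{2i-1}|I|. \tag{8}$$
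This settles the case $r=0$.

**Step 2: all constant shifts.** The ball $\{|a|\le A\delta\}$ is covered by $CD^2$ cubes of side $1/\lambda$, where $D=(1+\lambda\delta)^{r/2}$. By the rescaled Sobolev inequality, the supremum of $|Z|^2$ over such a cube is at most $C$ times the average of $\sum_{i\le r}\lambda^{-2i}|\nabla^iZ|^2$ over it. Apply this to $Z_I$ and to $\nabla Z_I$, sum over the cubes, and use (8) and the Cauchy–Schwarz inequality. This gives
$$\int_{|v|\le R}\sup_{|a|\le A\delta}|\nabla^iZ_I(a)|\,dv\le CD\lambda^{i-1/2}|I|^{1/2},\qquad i=0,1. \tag{9}$$

**Step 3: Lipschitz shifts.** Let $\mathcal D_l$ be the family of dyadic subintervals of $[0,1]$ of length $2^{-l}$, and put $S_l(\varphi)=\sum_{I\in\mathcal D_l}Z_I(\varphi_{\min I})$. As $l\to\infty$, $S_l(\varphi)$ converges to the integral in the statement. Also,
$$|S_{l+1}(\varphi)-S_l(\varphi)|\le A\delta2^{-l}\sum_{I\in\mathcal D_{l+1}}\sup_{|a|\le A\delta}|\nabla Z_I(a)|.$$
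By (9), for any $l_0\ge0$ the quantity to be estimated is at most
$$CD\lambda^{-1/2}\Big(2^{l_0/2}+\lambda\delta\sum_{l\ge l_0}2^{-l/2}\Big).$$
Choose $2^{l_0}$ comparable to $1+\lambda\delta$. ∎

### 4.3 Removal of High Frequencies

Let $h_n$ be policies and let $f_n$ be uniformly bounded Borel functions on $[0,T]\times\mathbb R^d$. We consider two cases.

- **Idealized case.** $X^n=X^{h_n}$, and $h_n$ and $f_n$ are Lipschitz in the state with arbitrary constants.
- **True case.** $X^n=X^{n,h_n}$ with $h_n\in\mathfrak U_n$, and (G1) or (G2) holds. The $f_n$ are $O(M_n)$-Lipschitz in the state, and under (G2) they do not depend on time.

In both cases the components of $a_n(t,z):=b(z,h_n(t,z))$ are admissible choices of $f_n$.

**Proposition 4.3.** *In both cases, for every $t\le T$, with $K$ running over powers of two,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big|\int_0^t(f_n-P_Kf_n)(u,X^n_u)\,du\Big|=0 .$$

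*Proof.* In the idealized case, sum the bound of Lemma 4.1 over dyadic $k\ge K$.

In the true case, let $k_0$ be the least power of two exceeding $n^{2/3}$. For $r\ge1$ put $N_n=n^{1+1/(2r)}$. Choose a power of two $k_1\ge k_0$ such that $M_n/k_1\to0$ and, if $r\ge1$, $k_1/N_n\to0$.

By Lemma 4.1, $(P_{k_0}-P_K)f_n$ contributes $O(K^{-1/4})$. By (5), $f_n-P_{k_1}f_n$ tends to zero uniformly. The first step and the last incomplete step contribute $O(1/n)$. It therefore suffices to prove that, uniformly over complete steps with $j\ge1$,
$$n\,\mathbb E\Big|\int_{t_j}^{t_{j+1}}(P_{k_1}-P_{k_0})f_n(u,X^n_u)\,du\Big|\longrightarrow0. \tag{10}$$

**Rescaling.** Condition on $\mathcal F_{t_{j-1}}$. Then $x_*=X^n_{t_{j-1}}$ is fixed, and $v=(V_{j-1},V_j)$ is standard Gaussian. Set
$$z_s=\delta^{-1}(X^n_{t_j+s/n}-x_*),\qquad F(s,z)=f_n(t_j+s/n,\ x_*+\delta z),\qquad \tilde F=\sum_{k_0\le k<k_1}Q_{k\delta}F,$$
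where $k$ is dyadic. The left side of (10) is $\mathbb E|\int_0^1\tilde F(s,z_s)\,ds|$. Since the sum telescopes, $|\tilde F|\le C$ and $\operatorname{Lip}(\tilde F)\le C\delta M_n$. Writing $u_s=U_{t_j+s/n}$, we have
$$\dot z_s=\sigma(x_*+\delta z_s)\,v(s)+\delta\, b(x_*+\delta z_s,u_s),\qquad z_{-1}=0 .$$

We work on the event $\Omega_R=\{|v|\le R,\ |v_+|\ge1/R\}$, and constants may now depend on $R$. On this event, $\dot z$ and $\dot y$ both equal $\sigma(x_*)v(s)+O(\delta)$. Hence $z$ and $y$ are bounded and $z-y=O(\delta)$.

**Reduction under (G1).** Let $G=g(x_*)$ and $\varphi_s=\delta\int_{-1}^s\beta(x_*+\delta z_w,u_w)\,dw$. By (3) and (7), the derivative of $z-y-G\varphi$ is
$$[\sigma(x_*+\delta z)-\sigma(x_*+\delta y)]v(s)+\delta[b_0(x_*+\delta z)-b_0(x_*)]+\delta[g(x_*+\delta z)-g(x_*)]\beta .$$
Each term is $O(\delta^2)$. Consequently,
$$\int_0^1\tilde F(s,z_s)\,ds=\int_0^1\tilde F(s,y_s+G\varphi_s)\,ds+o(1),\qquad\varphi\in\mathcal K_A, \tag{11}$$
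for a suitable $A$. The error is $O(M_n\delta^3)$, which tends to zero because $M_n=o(n^{3/2})$.

**Reduction under (G2).** Some coordinate $i$ of $\sigma(x_*)v_+$ has modulus at least $1/(CR)$. For large $n$, the coordinates $z^i$ and $y^i$ are then strictly monotone on $[0,1]$. For $s\in[C\delta,1-C\delta]$, the equation $z^i_{\vartheta(s)}=y^i_s$ defines a time change with $\vartheta(s)=s+O(\delta)$ and $\vartheta'=1+O(\delta)$.

The path $z_{\vartheta(s)}-y_s$ lies in the hyperplane where the $i$-th coordinate vanishes. Both this path and its derivative are $O(\delta)$. Extend it by constants to $[0,1]$ and write it as $G\varphi$, where $G\in\mathbb R^{d\times(d-1)}$ is the inclusion of that hyperplane. Since $\tilde F$ does not depend on time, a change of variables gives (11) with error $O(\delta)$. There are only $d$ possible matrices $G$, and we sum the bounds for each.

**Conclusion.** Let $r\ge1$. We apply Lemma 4.2 with $\lambda=k\delta\ge n^{1/6}$. The Gaussian density is bounded, so the expected modulus, on $\Omega_R$, of the integral on the right of (11) is at most
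$$C\sum_{k_0\le k<k_1}\Big((k\delta)^{-1/2}+k^{r/2}\delta^{r+1/2}\Big)\le C\Big(n^{-1/12}+(k_1/N_n)^{r/2}\Big)\longrightarrow0 .$$
For $r=0$ only the first term occurs.

The upper limit in (10) is thus at most $C\,\mathbb P(\Omega_R^c)$, with $C$ independent of $R$. Let $R\to\infty$. ∎

### 4.4 Identification of the Limit

**Proposition 4.4.** *In either case, suppose that along a subsequence $a_n\to a$ and $f_n\to f$ weakly-$*$ in $L^\infty([0,T]\times\mathbb R^d)$. Let $Y$ solve*
$$dY=a(t,Y)\,dt+\sigma(Y)\circ dW,\qquad Y_0=x .$$
*Then, along that subsequence, $\mathbb E\sup_{t\le T}|X^n_t-Y_t|^2\to0$, and for each $t\le T$,*
$$\int_0^tf_n(s,X^n_s)\,ds\longrightarrow\int_0^tf(s,Y_s)\,ds\quad\text{in }L^1 .$$

*Proof.* The process $Y$ exists by (B1), applied to $a+b_\sigma$. Put $A^n_t=\int_0^ta_n(s,X^n_s)\,ds$. By Lemma 3.1(b), the sequence $(X^n,A^n,W,Y)$ is tight. Let $(\bar X,\bar A,\bar W,\bar Y)$ be a limit in law.

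Up to time $t$, the original processes are $\mathcal F_{t+1/n}$-measurable. Hence $\bar W$ is a Brownian motion for the filtration generated by the four limit processes. By Lemma 3.1(a), or by the Itô form of (2), and by (B3),
$$\bar X_t=x+\bar A_t+\int_0^tb_\sigma(\bar X_s)\,ds+\int_0^t\sigma(\bar X_s)\,d\bar W_s .$$
Since $\bar A$ is adapted and uniformly Lipschitz, (B2) applies to $\bar X$.

Fix $K$. The functionals $\gamma\mapsto\int_0^tP_Ka_n(s,\gamma_s)\,ds$ on $C([0,T];\mathbb R^d)$ are uniformly bounded and equi-Lipschitz. By weak-$*$ convergence they converge pointwise to the corresponding functional of $P_Ka$, and hence uniformly on compact sets. Therefore
$$\mathbb E\Big|\bar A_t-\int_0^tP_Ka(s,\bar X_s)\,ds\Big|\le\limsup_n\mathbb E\Big|\int_0^t(a_n-P_Ka_n)(s,X^n_s)\,ds\Big| .$$
Let $K\to\infty$. The right side tends to zero by Proposition 4.3. Also $P_Ka\to a$ boundedly and almost everywhere. By (B2), we conclude that $\bar A_t=\int_0^ta(s,\bar X_s)\,ds$.

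Thus $\bar X$ and $\bar Y$ solve the same equation with the same noise, and $\bar X=\bar Y$ by (B1). It follows that $X^n-Y\to0$ uniformly in probability. By the fourth moment bound, the convergence holds in mean square.

For the last claim, we pass successively from $f_n(s,X^n_s)$ to $P_Kf_n(s,X^n_s)$, to $P_Kf(s,Y_s)$, and to $f(s,Y_s)$. These steps are justified by Proposition 4.3, by uniform convergence on compact sets, and by (B2), respectively. ∎

## 5 Main Results

### 5.1 Robustness below the Threshold

**Theorem 5.1.** *Suppose that (A1)–(A4) hold, together with (G1) or (G2). Then, for every $T$,*
$$\sup_{h\in\mathfrak U_n}\mathbb E\sup_{t\le T}|X^{n,h}_t-X^h_t|^2\longrightarrow0,$$
*and (4) holds for the finite horizon cost and for the discounted cost.*

*Proof.* The cost $c$ is a locally uniform limit of uniformly bounded Lipschitz functions. The moment bounds of Lemma 3.1(b) are uniform over policies. We may therefore assume that $c$ is Lipschitz.

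Take any $h_n\in\mathfrak U_n$ and let $f_n(t,z)=c(z,h_n(t,z))$. Every subsequence has a further subsequence along which $a_n$ and $f_n$ converge weakly-$*$. By Proposition 4.4, $X^{n,h_n}$ and $X^{h_n}$ then converge to the same process. The accumulated running costs $C_t$ of the two models also have the same limit, for each $t\le T$. This proves the first assertion and the finite horizon case.

For the discounted cost, use
$$\int_0^Te^{-\alpha t}\,dC_t=e^{-\alpha T}C_T+\alpha\int_0^Te^{-\alpha t}C_t\,dt .$$
The cost after time $T$ is at most $\|c\|_\infty e^{-\alpha T}/\alpha$ in both models. ∎

**Corollary 5.2.** *Under the same assumptions, every $h\in\mathfrak U_n$ with $\mathcal J(h)\le\mathcal J^*+\eta$ satisfies*
$$\mathcal J^n(h)\le\inf_{\mathfrak U_n}\mathcal J^n+\eta+2\varepsilon_n,\qquad\text{where }\varepsilon_n\to0 .$$

*Proof.* We have $\mathcal J^n(h)\le\mathcal J^*+\eta+\varepsilon_n$ and $\inf_{\mathfrak U_n}\mathcal J^n\ge\mathcal J^*-\varepsilon_n$. ∎

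### 5.2 Sharpness of the Exponent $3/2$

For $\kappa\in(0,1]$, consider the planar single-input system
$$\mathbb U=[0,1],\qquad b(z,\zeta)=(0,\zeta),\qquad\sigma=\kappa I,\qquad c(z,\zeta)=\zeta,\qquad H=0,\qquad T=1. \tag{12}$$
In both models the best possible cost is $0$ and the worst is $1$.

**Theorem 5.3.** *Consider the system (12).*

*(a) If $\kappa=1$ and $M_n/n^{3/2}\to\infty$, there are $h_n\in\mathfrak U_{\mathsf s}(M_n)$ with $\mathcal J(h_n)\to0$ and $\mathcal J^n(h_n)\to1$.*

*(b) For all $\mu,\eta>0$, there are $\kappa$ and $h_n\in\mathfrak U_{\mathsf s}(\mu n^{3/2})$ with $\limsup\mathcal J(h_n)\le\eta$ and $\liminf\mathcal J^n(h_n)\ge1-\eta$.*

*Both statements also hold for the scalar system $b(z,\zeta)=\zeta$, $\sigma=\kappa$, with $\mathfrak U$ in place of $\mathfrak U_{\mathsf s}$.*

*Proof.* Let $0<\theta<1/4$, and suppose that $\nu:=\kappa\sqrt n\ge1$. Define a spacing, a set of slopes and a union of lines by
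$$\ell=\frac\theta n,\qquad S=\frac{\theta^2}{\nu}\mathbb Z\cap[-2\theta^{-2},2\theta^{-2}],\qquad \Lambda=\bigcup_{s\in S}\{z:\ z_2-sz_1\in\ell\mathbb Z\}.$$
The policy
$$h_n(z)=\big(1-M_n\operatorname{dist}(z,\Lambda)\big)_+$$
is $M_n$-Lipschitz and equals $1$ on $\Lambda$.

**The true cost.** Call step $j$ good if $V_j=(v_1,v_2)$ satisfies $\theta\le|v_1|\le1/\theta$ and $|v_2|\le1/\theta$. This has probability at least $1-\theta-2\theta^2\ge1-2\theta$.

On a good step, consider the real numbers $s$ for which
$$\omega:=\nu(v_2-sv_1)\in(-1,-1+\theta].$$
They form a half-open interval of length at least $\theta^2/\nu$, contained in $[-2\theta^{-2},2\theta^{-2}]$. So one of them belongs to $S$.

For this $s$, write $X^{n,h_n}=(X^1,X^2)$ and $q=X^2-sX^1$. During the step, $\dot q=\omega+h_n(X)$. Whenever $q\in\ell\mathbb Z$, we have $\dot q=\omega+1>0$. Hence $q$ cannot cross a multiple of $\ell$ downwards, and $q_{t_{j+1}}\ge q_{t_j}-\ell$. It follows that
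$$\int_{t_j}^{t_{j+1}}h_n(X_t)\,dt\ge-\frac\omega n-\ell\ge\frac{1-2\theta}{n}.$$
Summing over the steps gives
$$\mathcal J^n(h_n)\ge1-4\theta. \tag{13}$$

**The idealized cost.** We have $|S|\le5\nu\theta^{-4}$. If $h_n(z)>0$, then $z_2-sz_1$ is within $3\theta^{-2}/M_n$ of $\ell\mathbb Z$ for some $s\in S$. So on each vertical line, $\{h_n>0\}$ is an $\ell$-periodic set of density at most
$$p_n=30\,\kappa\,\theta^{-7}\,n^{3/2}/M_n .$$
Since $\ell\to0$, every weak-$*$ limit point of $(h_n)$ is bounded by $\limsup p_n$. The idealized case of Proposition 4.4 gives
$$\limsup\mathcal J(h_n)\le\limsup p_n. \tag{14}$$

The parameter $\theta$ may depend on $n$ in both (13) and (14). For (a), let $\theta\to0$ so slowly that $p_n\to0$. For (b), fix $\theta\le\eta/4$ and then take $\kappa\le\eta\mu\theta^7/30$.

**The scalar system.** Use
$$S=\theta\mathbb Z\cap[-2\nu/\theta,2\nu/\theta],\qquad\Lambda_t=tS+\ell\mathbb Z,\qquad h_n(t,z)=\big(1-M_n\operatorname{dist}(z,\Lambda_t)\big)_+ .$$
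If $|V_j|\le1/\theta$, then $\omega=\nu V_j-s$ lies in $(-1,-1+\theta]$ for some $s\in S$. The same argument with $q=X-st$ gives (13). The density of $\{h_n(t,\cdot)>0\}$ is at most $10\kappa\theta^{-3}n^{3/2}/M_n\le p_n$, which gives (14). ∎

**Corollary 5.4.** *Among systems and costs satisfying (A1)–(A4), each of the following statements is equivalent to $M_n=o(n^{3/2})$.*

1. *(4) holds with $\mathfrak U_n=\mathfrak U(M_n)$ for every single-input system.*
2. *(4) holds with $\mathfrak U_n=\mathfrak U(M_n)$ for every scalar system.*
3. *(4) holds with $\mathfrak U_n=\mathfrak U_{\mathsf s}(M_n)$ for every planar system.*

*Proof.* Sufficiency is Theorem 5.1 with $r=1$. If $M_n\ge\mu n^{3/2}$ along a subsequence, then Theorem 5.3(b) with $\eta=1/4$ contradicts each statement. ∎

### 5.3 Application: Wong–Zakai Approximation with Singular Drift

Let $b_n:\mathbb R^d\to\mathbb R^d$ be uniformly bounded Lipschitz drifts converging to $b_\infty$ in $L^p$, and let $\sigma$ satisfy (A1) and (A3). We apply Proposition 4.4 with $\mathbb U$ a ball, $b(z,\zeta)=\zeta$ and $h_n=b_n$. It shows that the solutions of
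$$dX=b_n(X)\,dt+\sigma(X)\,dW^n$$
converge in mean square to the Stratonovich solution with drift $b_\infty$, provided that
$$\operatorname{Lip}(b_n)=o\big(n^{1+1/(2d-2)}\big).$$
For $d=1$ no condition is needed. For bounded drifts, $C^3_b$ diffusion coefficients and piecewise linear noise, this replaces the $O(\sqrt{\log n})$ bound of [3]. That paper also treats unbounded drifts, $C^2_b$ coefficients and other approximations, which we do not cover.

Some condition is necessary already for $d=2$ and $\sigma=I$, which answers the question in [3, Remark 3.13]. Let $b_\infty$ be smooth, compactly supported and zero on the unit ball around $x$. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ on that ball. With $h_n$ from Theorem 5.3(a), put
$$b_n=b_\infty+\chi h_ne_2 .$$
Since $p_n\to0$, we have $b_n\to b_\infty$ in $L^p$ for every $p<\infty$. Since $\mathcal J^n(h_n)\to1$, the processes $X^{n,h_n}$ converge to $x+W_t+te_2$. The solutions with drift $b_n$ coincide with them until they leave the ball. The solution with drift $b_\infty$ equals $x+W_t$ until it leaves the ball, so convergence fails. By Gronwall's inequality, the failure persists if each $b_n$ is mollified on a sufficiently fine scale.

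### 5.4 Beyond Bounded Gain: The State as a Memory

In Theorem 5.3 the idealized model misjudges certain policies, but the two optimal values agree. With no bound on the gain, the optimal value itself can be wrong. Consider
$$X_t=x+\int_0^tU_s\,ds+\xi_t,\qquad 0\le t\le1,\qquad \mathbb U=\{\zeta\in\mathbb R^d:|\zeta|\le1\}, \tag{15}$$
with the finite horizon cost $\mathcal J^\xi$ and $T=1$.

**Theorem 5.5.** *Suppose that $d\ge2$, that (A4) holds, and that $\xi$ has $C^1$ paths with $\xi_0=0$. Then the infimum of $\mathcal J^\xi$ over $\bigcup_M\mathfrak U(M)$ equals its infimum over all $\mathbb U$-valued controls that are progressively measurable for the filtration of $\xi$. The policies may be taken jointly Lipschitz in time and state.*

*Proof.* Every Lipschitz policy generates such a control. Conversely, fix a control $U$ and $0<\eta<1/6$. We construct a policy $h$ such that
$$\mathbb P\Big(\int_0^1|h(t,X_t)-U_t|\,dt\le14\eta\Big)\ge1-3\eta , \tag{16}$$
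where $X$ is the state under $h$. Letting $\eta\to0$ then gives equality of the infima, by bounded convergence.

**Step 1: finitely many histories.** In this proof $t_i=i/N$, where $N$ is a power of two. We claim that we can choose $N$, finitely many disjoint closed balls $B_j$ with centres $v_j$ and radii $\rho_j\le\eta$, and vectors $u_w$ with $|u_w|\le1-6\eta$, indexed by words $w=(j_0,\dots,j_i)$, so that the following hold on an event $\Omega_0$ of probability at least $1-\eta$:

- $\dot\xi$ oscillates by at most $\eta$ on each $[t_i,t_{i+1}]$;
- each $\dot\xi_{t_i}$ lies in the interior of some ball $B_{j_i}$;
- $\sum_i\int_{t_i}^{t_{i+1}}|U_t-u_{(j_0,\dots,j_i)}|\,dt\le7\eta$.

Indeed, $U$ is an $L^1$ limit of adapted step processes on dyadic grids. Each value of such a process is an $L^1$ limit of $\mathbb U$-valued Lipschitz functions of finitely many values of $\dot\xi$ at past dyadic times. Fix one such approximation, and then take $N$ large.

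By the Besicovitch covering theorem, finitely many disjoint, arbitrarily small closed balls with null boundaries carry almost all the mass of $\sum_i\operatorname{Law}(\dot\xi_{t_i})$. To define $u_w$, evaluate the Lipschitz functions at the centres and multiply by $1-6\eta$. This proves the claim.

**Step 2: a tree of curves.** We construct points $p_w$, distinct for distinct words of the same length, starting from $p_\emptyset=x$. Given the points for words of length $i$, choose $0<\tau_i<\eta/(2N)$ so small that:

- for each $0<s\le2\tau_i$, the balls $p_w+sB_j$ are pairwise disjoint as $(w,j)$ varies;
- on $\Omega_0$, outside an event of probability $\eta/N$, the quotient $(\xi_{t_i+\tau_i}-\xi_{t_i})/\tau_i$ lies in the interior of $B_{j_i}$.

Let $\gamma_{wj}(t)=p_w+(t-t_i)v_j$ on $[t_i+\tau_i,t_i+2\tau_i]$. Continue this curve up to time $t_{i+1}$ with constant velocity $v_j+u'_{wj}$, where $|u'_{wj}-u_{wj}|\le\eta$.

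Two uniform motions from distinct points can meet only if their relative velocity is parallel to their initial displacement. Since $d\ge2$, this is a null condition on the vectors $u'_{wj}$. We choose these vectors so that no two curves meet, and set $p_{wj}=\gamma_{wj}(t_{i+1})$.

**Step 3: the policy.** Let $\epsilon>0$ be small. Surround $\gamma=\gamma_{wj}$ by a corridor of radius $\varrho(t)$. The radius decreases linearly from $\tau_i\rho_j$ to $\epsilon$ on $[t_i+\tau_i,t_i+2\tau_i]$, and then stays equal to $\epsilon$ until $t_{i+1}$. Thus $|\dot\varrho|\le\eta$. For small $\epsilon$, the corridors are disjoint compact subsets of space-time.

Put $h=0$ at times in $(t_i,t_i+\tau_i)$. In the corridor of $wj$, put
$$h(t,z)=\dot\gamma(t)-v_j-4\eta\,\frac{z-\gamma(t)}{\varrho(t)}.$$
These values lie in $\mathbb U$. They are Lipschitz in $z$ on the union of the corridors, uniformly in $t$. We extend each component in $z$ by McShane's formula and project onto $\mathbb U$. This gives $h\in\mathfrak U(M)$ for some $M$.

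**Step 4: the state follows the correct branch.** On $\Omega_0$, inside the corridor of $(j_0,\dots,j_i)$, the error $e=X-\gamma$ satisfies
$$\dot e=\dot\xi-v_{j_i}-4\eta e/\varrho,\qquad|\dot\xi-v_{j_i}|\le2\eta .$$
When $|e|=\varrho$, this gives $\frac d{dt}|e|\le-2\eta<\dot\varrho$. So the state cannot leave that corridor before time $t_{i+1}$.

Suppose that $|X_{t_i}-p_w|\le\epsilon$, where $w=(j_0,\dots,j_{i-1})$. The control vanishes until $t_i+\tau_i$. Hence $X_{t_i+\tau_i}$ lies in $p_w+\tau_iB_{j_i}$, the entrance of the next corridor, provided that the quotient in Step 2 is at distance at least $\epsilon/\tau_i$ from the complement of $B_{j_i}$. For small $\epsilon$, this holds for all $i$ on a subset of $\Omega_0$ of probability at least $1-3\eta$.

On that event, by induction, the state follows the corridors of the realized word. The applied control is then within $5\eta$ of $u_{(j_0,\dots,j_i)}$, except during a total time $\sum_i2\tau_i\le\eta$. This proves (16).

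Finally, mollifying $h$ in time makes it jointly Lipschitz and preserves its Lipschitz constant in the state. By Gronwall's inequality, the costs converge as the mollification is removed. ∎

We apply this to the Karhunen–Loève approximation
$$\xi^n_t=\sqrt2\sum_{k=1}^n\frac{\sin((k-\frac12)\pi t)}{(k-\frac12)\pi}Z_k ,$$
where the $Z_k$ are the independent standard Gaussian coefficients of $W$.

**Corollary 5.6.** *In (15), let $d\ge2$, $x=0$, $c=0$ and $H(z)=|z|\wedge1$. Then*
$$\lim_{n\to\infty}\ \inf_M\inf_{\mathfrak U(M)}\mathcal J^{\xi^n}=\mathbb E\big[(|W_1|-1)_+\wedge1\big]<\mathcal J^*\le\inf_M\ \liminf_{n\to\infty}\inf_{\mathfrak U(M)}\mathcal J^{\xi^n}.$$

*Proof.* The paths of $\xi^n$ are analytic, so any initial segment determines $\xi^n_1$. The control $U_t=-\xi^n_1/(1\vee|\xi^n_1|)$ for $t>0$, with $U_0=0$, is therefore progressively measurable. It attains the pathwise minimum $(|\xi^n_1|-1)_+\wedge1$. Theorem 5.5 gives the equality.

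In the Brownian model, $H(X_1)\ge(|W_1|-1)_+\wedge1$ for every control. For $0<\rho<1$, the excess is at least $\rho$ on the event $\{|W_1|\le1,\ |X_1|>\rho\}$. For non-anticipative controls, Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathbb P(|X_1|\le\rho)\le e^{1/2}\,\mathbb P(|W_1|\le\rho)^{1/2}.$$
For small $\rho$ this is less than $\mathbb P(|W_1|\le1)$, which proves the strict inequality.

For fixed $M$, the trajectories of the two models differ by at most $e^M\|\xi^n-W\|_\infty$. This tends to zero almost surely, and the last inequality follows. ∎

## 6 Conclusion

For uniformly elliptic single-input systems with Wong–Zakai noise, the Brownian model evaluates all feedback policies of gain $o(n^{3/2})$ correctly in the limit. This range cannot be enlarged for the class as a whole. Corollary 5.6 shows that under Karhunen–Loève noise, some bound on the gain of the competing policies in [1] is also indispensable.

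For time-dependent policies with $m\ge2$ inputs, our results place the critical exponent between $1+1/(2m)$ and $3/2$, and we do not know its value. The loss occurs in Step 2 of Lemma 4.2, where a supremum is taken over an $m$-dimensional family of shifts. We have also not determined the critical gain for mollified or Karhunen–Loève noise.

## References

[1] S. Pradhan, Z. Selk, S. Yüksel. Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory. arXiv:2310.09967.

[2] E. Wong, M. Zakai. On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.* 36 (1965).

[3] C. Ling, S. Riedel, M. Scheutzow. A Wong–Zakai theorem for SDEs with singular drift. arXiv:2109.12158.

[4] L. Galeati, C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670.

[5] A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Mat. Sb.* 111 (1980).

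[6] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.* (2007).

[7] R. Catellier, M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126 (2016).

[8] I. Gyöngy, N. V. Krylov. Existence of strong solutions for Itô's stochastic equations via approximations. *Probab. Theory Related Fields* 105 (1996).

[9] K. Dareiotis, M. Gerencsér. On the regularisation of the noise for the Euler–Maruyama scheme with irregular drift. *Electron. J. Probab.* 25 (2020).

[10] H. J. Kushner, W. J. Runggaldier. Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances. *SIAM J. Control Optim.* 25 (1987).

[11] F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76 (1988).

[12] N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16 (2010).

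[13] V. I. Utkin. Variable structure systems with sliding modes. *IEEE Trans. Automat. Control* 22 (1977).

[14] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6 (1968).

[15] N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.

[16] T. G. Kurtz, P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* 19 (1991).
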